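# A Newton-type Active Set Method with Margin-Free Complexity for Polyhedral and Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an active set method for smooth, possibly nonconvex minimization over the product of a polyhedron with second-order and semidefinite cones. It alternates gradient projection steps with truncated Gauss–Newton steps. Under a Polyak–Łojasiewicz inequality, we bound the number of gradient projection steps in the entire run, and we show that the iterates converge Q-quadratically. No constraint qualification, strict complementarity or isolatedness is assumed. For $m$ linear inequalities and condition number $\kappa$, accuracy $\epsilon$ is reached in $\tilde O(m\kappa)+\log_2\log_2(1/\epsilon)$ steps. For cones the dependence on $\epsilon$ is also doubly logarithmic. The bounds do not depend on how small the nonzero slacks, multipliers or eigenvalues at the solution are. For convex objectives, a variant depends only logarithmically on $\kappa$.

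## 1. Introduction

We study the problem
$$
\min\{f(x):x\in\Omega\},\qquad \Omega=\Omega_A\times\mathcal C,\qquad \Omega_A=\{v\in\mathbb R^n:Av\le b\}\neq\emptyset. \tag{1.1}
$$
The function $f$ is smooth, and the rows $a_i^\top$ of $A\in\mathbb R^{m\times n}$ have unit length. The cone $\mathcal C$ is a finite product of semidefinite and second-order cones. Its rank $p$ is the sum of the orders of the semidefinite blocks, plus two for each second-order block. When $p=0$, the problem is polyhedral. Problems of this form occur in predictive control, network optimization, covariance estimation and matrix recovery.

For $p=0$, Hager and Tarzanagh [13] proposed NPASA, which branches between gradient projection and Newton steps on a face. Their main result assumes that the iterates converge to a point with linearly independent active constraints and the strong second-order sufficient condition. It concludes that gradient projection is eventually abandoned and that the convergence is quadratic. It does not bound the work done before then. The neighborhood used in the proof shrinks with the *margins* of the solution, that is, its nonzero slacks and multipliers. These can be arbitrarily small in a well-conditioned problem.

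In this paper we obtain both conclusions, with explicit bounds that do not involve the margins, for a Gauss–Newton active set algorithm (GNASA). Let $E(y)$ be the norm of the projected gradient. Apart from smoothness, our only hypothesis is the Polyak–Łojasiewicz (PL) inequality
$$
0\le f(y)-f^*\le \frac{E(y)^2}{2\mu}. \tag{1.2}
$$
The hypotheses of [13] imply (1.2) near the solution. The inequality also permits nonisolated degenerate solutions and indefinite Hessians, as $f(x)=x_1x_2$ on $\mathbb R^2_+$ shows.

Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian. Put $\kappa=\max\{1,L/\mu\}$, and let $r_0$ be the initial residual defined in (2.1). Set
$$
\chi=\max\{\|A_B^\dagger\|:\ \text{the rows of }A_B\text{ are linearly independent}\}\ge 1,
$$
with $\chi=1$ if $m=0$. For bound constraints, $\chi=1$. If $p=0$, Theorem 4.6 shows that GNASA reaches residual $\epsilon$ within
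$$
O\Big((m+1)\,\kappa\,\log\big[(m+2)\kappa\chi(1+Mr_0/L)\big]\Big)+\log_2\log_2(r_0/\epsilon) \tag{1.3}
$$
steps. The first term also bounds the number of gradient projection steps in the infinite run. The theorem gives a margin-free, doubly logarithmic bound for $p>0$ as well, where the margins include eigenvalues.

Each step needs one gradient and one Euclidean projection. A Newton step also needs one Hessian and one singular value decomposition. The method must be given $L$, but not $\mu$, $M$ or $\chi$. It differs from NPASA in its second phase and its branching rule, and we make no claim about NPASA itself.

**Related work.** The two-phase framework of [13] comes from Hager and Zhang [14]. Goldberg and Leyffer [10] gave a related method for second-order cones, and [13] observes that eventual Newton steps were not established for it. Nutini, Schmidt and Hare [18] bound the identification time of the proximal gradient method under strong convexity and strict complementarity. Their bound grows with the logarithm of the inverse multiplier margin. The fast rates proved for semismooth Newton methods, for example in [19] and recently for degenerate polyhedral projection in [8], are local.

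Quadratic convergence to nonisolated solutions is known under the PL inequality without constraints [20]. It is also known for proximal Newton methods under error bounds [23, 17]. The latter methods solve a constrained quadratic subproblem to increasing accuracy in each iteration. Moreover, the recent analysis of Lee and Wright [17] requires a positive semidefinite Hessian at the limit. We know of no published bound of the form (1.3) that counts projections and linear algebra steps.

Several ingredients are borrowed. Estimating the active set from a residual follows Facchinei, Fischer and Kanzow [9]. Setting both the slack and the multiplier of a degenerate constraint to zero, and applying Gauss–Newton to the overdetermined system, follows Daryina, Izmailov and Solodov [7], who treat isolated solutions. Pseudoinverse and rank-truncated Newton steps appear in [2, 24]. Deciding at least one constraint per round is the principle of Tardos [22], extended to strictly convex quadratic programs in [11] and to first-order linear programming in [5]. Our contribution is to connect these ideas: whenever a truncated Gauss–Newton step fails to square the residual, a short run of gradient projection permanently decides one more constraint or eigenvalue.

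**Outline.** Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 analyzes the branching rule and derives the rates. Section 5 gives examples, and Section 6 concludes.

**Notations.** The ambient space $\mathbb E$ has dimension $d$ and carries the Euclidean norm, which is the Frobenius norm on matrix blocks. We write $z=(z^a,z^c)$ for the polyhedral and conic parts of $z\in\mathbb E$, and $N=m+p$. The gradient and Hessian of $f$ are $g$ and $H$. The projection onto $\Omega$ is $\mathcal P_\Omega$, the normal cone is $\mathcal N_\Omega$, and $E(y)=\operatorname{dist}(-g(y),\mathcal N_\Omega(y))$. Thus
$$
\langle g(y),y-y'\rangle\le E(y)\|y-y'\|\qquad(y,y'\in\Omega). \tag{1.4}
$$
The matrix $A_J$ consists of the rows indexed by $J$, and $A_J^\dagger$ is its pseudoinverse.

## 2. Algorithm structure

The following assumption is in force throughout. It is imposed on all of $\mathbb E$ because Newton iterates may leave $\Omega$.

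**Assumption 1.** The function $f$ is twice continuously differentiable on $\mathbb E$, satisfies $\|H(x)\|\le L$, and is bounded below on $\Omega$.

Define the gradient projection (GP) map $T$ and the residual $r$ by
$$
z(x)=x-g(x)/L,\qquad T(x)=\mathcal P_\Omega(z(x)),\qquad r(x)=\|x-T(x)\|. \tag{2.1}
$$
The maps $z$ and $T$ are 2-Lipschitz, and $r$ is 3-Lipschitz. A point is stationary exactly when its residual vanishes. The inclusion $z(x)-T(x)\in\mathcal N_\Omega(T(x))$ gives the standard inequalities
$$
E(T(x))\le 2Lr(x)\quad(x\in\mathbb E),\qquad f(T(x))\le f(x)-\tfrac L2r(x)^2\quad(x\in\Omega). \tag{2.2}
$$

Phase one iterates $T$. Phase two replaces the projection by a smooth model, which depends on a threshold $\tau>0$.

**The polyhedral part.** We keep disjoint index sets $J$ and $U$. Constraints in $J$ are treated as equalities, those in $U$ are undecided, and the rest are treated as inactive.

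> **Algorithm 1 (Update of $J$ and $U$ at $(x,\tau)$).**
>
> 1. Let $y=\mathcal P_{\Omega_A}(z^a(x))$. Take any $\lambda\ge0$ with $z^a(x)-y=A^\top\lambda$ and $\lambda^\top(b-Ay)=0$.
> 2. Move from $U$ to $J$ each index with $\lambda_i>\tau$.
> 3. Delete from $U$ each index with $b_i-a_i^\top y>\tau$.

**The conic part.** Each element $w$ of the space containing $\mathcal C$ has a spectral decomposition $w=\sum_{l=1}^p\sigma_l(w)e_l$ with orthonormal $e_l$. On a matrix block this is the eigenvalue decomposition. On a second-order block $(t,v)$, the eigenvalues are $(t\pm\|v\|)/\sqrt2$ and the vectors are $(1,\pm v/\|v\|)/\sqrt2$, with any unit vector in place of $v/\|v\|$ if $v=0$. We order the eigenvalues within each block, so that each $\sigma_l$ is 1-Lipschitz.

For a scalar function $\vartheta$, put $\vartheta(w)=\sum_l\vartheta(\sigma_l(w))e_l$. The choice $\vartheta(t)=\max\{t,0\}$ gives $\mathcal P_{\mathcal C}$. The next lemma is standard; its proof is recalled in the Appendix.

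**Lemma 2.1.** *If $\vartheta\in C^\infty(\mathbb R)$ satisfies $|\vartheta'|\le\alpha$ and $|\vartheta''|\le\beta$, then $w\mapsto\vartheta(w)$ is differentiable and $\alpha$-Lipschitz, and*
$$\|\vartheta(w+h)-\vartheta(w)-D\vartheta(w)h\|\le\tfrac\beta2\|h\|^2.$$

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let
$$
\varphi_\tau(t)=\max\{t,0\}\,(1-\zeta(t/\tau)),\qquad \psi_\tau(t)=t\,\zeta(t/\tau).
$$
Both functions are smooth. Their first derivatives are bounded by an absolute constant, and their second derivatives by an absolute constant times $1/\tau$.

**The Newton step.** With $\pi(z)=z^a-A_J^\dagger(A_Jz^a-b_J)$, define
$$
\Pi(z)=\big(\pi(z),\ \varphi_\tau(z^c)\big),\qquad S(z)=\big(A_U\pi(z)-b_U,\ \psi_\tau(z^c)\big),
$$
$$
G(x)=\big(x-\Pi(z(x)),\ S(z(x))\big). \tag{2.3}
$$
The system $G(x)=0$ asks for a stationary point at which everything undecided is exactly degenerate. It may have no solution.

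For a parameter $K$, let $G'(x)_K$ be the Jacobian with all singular values below $K^{-3}$ replaced by zero. The *Newton step* is
$$
s=-\big(G'(x)_K\big)^\dagger G(x). \tag{2.4}
$$
If $p=0$, $U=\emptyset$, $A_Jx=b_J$, and nothing is truncated, this is the usual Newton step in the null space of $A_J$.

> **Algorithm 2 (GNASA).** Choose $x=x_0\in\Omega$, and set $r_0=r(x_0)$ and $K=16$. Stop whenever an iterate has zero residual. Repeat the following *epoch*.
>
> **A.** Set $J=\emptyset$ and $U=\{1,\dots,m\}$.
>
> **B.** Perform the following *round* $N+2$ times.
>
> 1. Let $\eta$ be the smallest residual of the iterates so far.
> 2. **Phase one.** While $r(x)>K^{-19}\eta$, set $x\leftarrow T(x)$.
> 3. Set $\tau=K^{16}r(x)$. Set $\ell=r_0$ if $p=0$, and $\ell=\tau$ otherwise. Apply Algorithm 1 and form $G$.
> 4. **Phase two.** While $\|G(x)\|\le K^3r(x)$:
>    - compute $s$ from (2.4), and call it *successful* if $r(x+s)\le K^{15}r(x)^2/\ell$;
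>    - set $x\leftarrow x+s$, and leave phase two if the step was unsuccessful.
>
> **C.** Set $K\leftarrow K^2$.

The iterates of both phases form one sequence $\{x_k\}$. The feasible points $T(x_k)$ are computed along with it. We number the rounds consecutively across epochs and write $K_j,\eta_j,\tau_j,\ell_j,U_j,G_j$ for the data of round $j$. Its first phase ends at $\bar x_j$. Its second phase, if finite, ends at $\hat x_j$.

## 3. Global convergence

We first collect the consequences of the branching tests. Put $u_j(x)=K_j^{15}r(x)/\ell_j$.

**Lemma 3.1.** *Consider a round $j$ that reaches phase two, and write $K=K_j$.*

(i) *We have $\tau_j\le\ell_j\le r_0$ and $u_j(\bar x_j)\le1/K$. A successful step satisfies $u_j(x+s)\le u_j(x)^2$ and $r(x+s)\le r(x)/K$.*

(ii) *Every Newton step satisfies $\|s\|\le K^6r(x)$ and $r(x+s)\le K^7r(x)$. The residuals at the starting points of the Newton steps of the round sum to at most $2r(\bar x_j)$.*

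(iii) *If the round ends, then*
$$
\eta_{j+1}\le r(\bar x_j)\le K^{-19}\eta_j,\qquad \eta_{j+1}\le r(\hat x_j)\le K^7\eta_{j+1}. \tag{3.1}
$$

(iv) *If phase two is infinite, then $x_k$ converges Q-quadratically to a stationary point, and $r(x_k)$ converges Q-quadratically to zero.*

*Proof.* We have $\tau_j\le K^{-3}\eta_j\le r_0$ and $u_j(\bar x_j)\le K^{15}r(\bar x_j)/\tau_j=1/K$. The rest of (i) follows by induction from the definition of success.

Next, $\|s\|\le K^3\|G(x)\|\le K^6r(x)$, so $r(x+s)\le(1+3K^6)r(x)\le K^7r(x)$. Only the last step of a round can be unsuccessful. Hence (i) gives the bound on the sum in (ii).

When $\bar x_j$ is reached, it has the smallest residual so far. Successful steps decrease the residual. Thus $\eta_{j+1}$ is attained either at $\hat x_j$ or at the start of a final unsuccessful step. Together with (ii), this proves (iii).

In case (iv), all steps of the phase are successful. By (i) and (ii), the iterates converge to a point $x^*$ with $r(x^*)=0$, and
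$$
\tfrac13r(x_k)\le\|x_k-x^*\|\le2K^6r(x_k).
$$
Since $r(x_{k+1})\le K^{15}r(x_k)^2/\ell_j$, both rates follow. ∎

The next theorem needs only Assumption 1.

**Theorem 3.2.** *Every execution of phase one is finite, $f(T(x_k))\le f(x_0)$ for all $k$, and $\sum_kr(x_k)^2<\infty$. In particular, all limit points are stationary.*

*Proof.* Let $F_k=f(T(x_k))$. For a GP step, (2.2) gives
$$F_{k+1}+\tfrac L2r(x_{k+1})^2\le F_k.$$
For a Newton step, put $\delta=\|T(x_{k+1})-T(x_k)\|\le2K^6r(x_k)$. By (1.4), we have $F_{k+1}-F_k\le E(T(x_{k+1}))\delta+\frac L2\delta^2$. Lemma 3.1(ii) and (2.2) then yield
$$
F_{k+1}+\tfrac L2r(x_{k+1})^2\le F_k+7L\big(K^7r(x_k)\big)^2.
$$
The sum of $K^7r(x_k)$ over all Newton steps is at most $\sum_j2K_j^{-12}\eta_j\le r_0/10$. Since $F_0+\frac L2r_0^2\le f(x_0)$, we obtain
$$
F_k+\frac L2\sum_{i=0}^kr(x_i)^2\le f(x_0)+0.07\,Lr_0^2. \tag{3.2}
$$
This proves $F_k\le f(x_0)$ and the summability. Phase one has a positive target, so it is finite. ∎

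## 4. Local and nonasymptotic convergence analysis

We show that, once $K$ is large enough, each return to phase one decides a constraint or an eigenvalue. The first lemma says that a large multiplier keeps its constraint active. It needs no linear independence. The proof is the conformal decomposition argument of Cook, Gerards, Schrijver and Tardos [6].

**Lemma 4.1.** *Let $y$ and $y'$ be the projections of $v$ and $v'$ onto $\Omega_A$. Let $\lambda$ be any multiplier for the projection of $v$. If $\lambda_i>\chi\|v-v'\|$, then constraint $i$ is active at $y'$.*

*Proof.* Suppose not. Then $h=y-y'$ satisfies $a_i^\top h>0$. Consider the cone of vectors $w\in\operatorname{range}(A^\top)$ such that, for every $l$,
$$
a_l^\top w\ge0\ \text{ if }a_l^\top h\ge0,\qquad a_l^\top w\le0\ \text{ if }a_l^\top h\le0.
$$
This cone is pointed and polyhedral, and it contains the projection of $h$ onto $\operatorname{range}(A^\top)$. It therefore has an extreme ray whose unit generator $w$ satisfies $a_i^\top w>0$.

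There are $\operatorname{rank}(A)-1$ independent rows orthogonal to $w$. Together with $a_i$ they form a basis $A_B$ of the row space. Hence $a_i^\top w=\|A_Bw\|\ge1/\chi$.

Constraints active at $y$ have $a_l^\top w\ge0$, and constraints active at $y'$ have $a_l^\top w\le0$. Thus $(v-y)^\top w\ge\lambda_i/\chi$ and $(v'-y')^\top w\le0$. Since $I-\mathcal P_{\Omega_A}$ is nonexpansive, $\lambda_i/\chi\le\|v-v'\|$, a contradiction. ∎

Call $x$ *admissible for round $j$* if
$$\|z(x)-z(\bar x_i)\|\le\tau_i/\chi\quad\text{for every round }i\le j\text{ of the same epoch}.$$
We count the undecided constraints and eigenvalues by
$$
\nu_j=|U_j|+\big|\{l:\ |\sigma_l(z^c(\bar x_j))|\le3\tau_j\}\big|\in\{0,\dots,N\}.
$$

**Lemma 4.2.** *There is an absolute constant $c_1$ such that the following hold.*

(i) *The map $G_j$ is $c_1\sqrt{m+1}$-Lipschitz. If $H$ is $M$-Lipschitz on the segment $[x,x+h]$, then*
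$$
\|G_j(x+h)-G_j(x)-G_j'(x)h\|\le c_1\sqrt{m+1}\,(1+Mr_0/L)\,\|h\|^2/\ell_j.
$$

(ii) *If $x$ is admissible for round $j$, then $r(x)\le2\chi\|G_j(x)\|$.*

(iii) *Suppose that rounds $j$ and $j+1$ belong to the same epoch, and that $\bar x_{j+1}$ is admissible for round $j$. Then $\nu_{j+1}\le\nu_j$. If equality holds, then $\|G_j(\bar x_{j+1})\|\le8(N+1)^2\tau_{j+1}$.*

*Proof.* Let $J,U,\pi,\Pi,S$ be those of round $j$.

(i) The polyhedral parts of $\Pi$ and $S$ are affine, with Lipschitz constants at most $1$ and $\sqrt m$. By Lemma 2.1, the conic parts have Lipschitz constant $O(1)$ and Taylor remainder $O(\|h\|^2/\tau_j)$. They occur only when $\ell_j=\tau_j$. The map $z$ is 2-Lipschitz, and its Taylor remainder is at most $M\|h\|^2/(2L)$. Composing these estimates and using $\ell_j\le r_0$ proves (i).

(ii) Let $z=z(x)$ and $y=\mathcal P_{\Omega_A}(z^a)$. By Lemma 4.1, every constraint in $J$ is active at $y$. Every deleted constraint is inactive at $y$, because its slack at the projection is a 1-Lipschitz function of $z$.

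It follows that $A_J\pi(z)=b_J$. Both $z^a-y$ and $z^a-\pi(z)$ lie in the span of the rows active at $y$. If $B\subseteq J\cup U$ indexes a basis of these rows, then
$$
\|\pi(z)-y\|\le\chi\|A_B\pi(z)-b_B\|\le\chi\|A_U\pi(z)-b_U\|.
$$
For the conic part, $|\max\{t,0\}-\varphi_{\tau_j}(t)|\le|\psi_{\tau_j}(t)|$. Hence $\|\mathcal P_\Omega(z)-\Pi(z)\|\le\chi\|S(z)\|$, which proves (ii).

(iii) Use the notation of (ii) with $x=\bar x_{j+1}$, and put $\tau'=\tau_{j+1}\le K_j^{-19}\tau_j$. Clearly $U_{j+1}\subseteq U_j$. If $|\sigma_l(z^c(\bar x_j))|>3\tau_j$, then $|\sigma_l(z^c)|>2\tau_j\ge3\tau'$. Thus $\nu_{j+1}\le\nu_j$.

If equality holds, both index sets counted by $\nu_j$ are unchanged. Every eigenvalue of $z^c$ then has absolute value at most $3\tau'$ or greater than $2\tau_j$. Therefore
$$
\|\mathcal P_{\mathcal C}(z^c)-\varphi_{\tau_j}(z^c)\|\le\|\psi_{\tau_j}(z^c)\|\le3\sqrt p\,\tau'.
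$$
Also, each $i\in U$ has slack and multiplier at most $\tau'$ in Algorithm 1, and deleted constraints have multiplier zero. The vector $\pi(z)-y$ is the projection of $z^a-y=A_J^\top\lambda_J+A_U^\top\lambda_U$ onto the null space of $A_J$. Consequently,
$$
\|\pi(z)-y\|\le m\tau',\qquad \|A_U\pi(z)-b_U\|\le\sqrt m\,(m+1)\tau'.
$$
Since $r(x)\le\tau'$, we obtain
$$\|G_j(x)\|\le\big(1+m+\sqrt m(m+1)+6\sqrt p\big)\tau'\le8(N+1)^2\tau'.\qquad∎$$

The PL inequality enters only through the following form of the linear convergence of GP; compare [4, 16].

**Lemma 4.3.** *Let $y_0\in\mathbb E$ and $y_{i+1}=T(y_i)$. Suppose that (1.2) holds at $y_1,\dots,y_{l+1}$. Then*
$$
\sum_{i=0}^lr(y_i)\le25\kappa^{3/2}r(y_0).
$$
*If $r(y_i)>t>0$ for all $i\le l$, then $l+1\le10\kappa\log(r(y_0)/t)+6\kappa$.*

*Proof.* Let $\Delta_i=f(y_i)-f^*$. By (1.2) and (2.2),
$$
0\le\Delta_{i+1}\le2L\kappa\,r(y_i)^2\quad(0\le i\le l),\qquad \tfrac L2r(y_i)^2\le\Delta_i-\Delta_{i+1}\quad(1\le i\le l).
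$$
Thus $\Delta_{i+1}\le q\Delta_i$ for $i\ge1$, where $q=4\kappa/(4\kappa+1)\le e^{-1/(5\kappa)}$. Summation gives
$$
\sum_{i=k}^lr(y_i)^2\le5\kappa q^kr(y_0)^2\qquad(0\le k\le l).
$$
In particular, $r(y_k)\le\sqrt{5\kappa}\,e^{-k/(10\kappa)}r(y_0)$, which gives the first claim.

For the second, take $k=\lceil10\kappa\log(r(y_0)/t)\rceil$. Either $l<k$, or $(l-k+1)t^2\le5\kappa t^2$. ∎

With $c_0=\max\{50,c_1\}$, define
$$
K^*=c_0(N+1)^2\kappa^{3/2}\chi\,(1+Mr_0/L). \tag{4.1}
$$
The following theorem is the central step of the analysis.

**Theorem 4.4.** *Consider an epoch with $K\ge K^*$. Suppose that (1.2) holds at $T(x)$ for each of its iterates $x$, and that $H$ is $M$-Lipschitz on a convex set containing these iterates. Then the epoch is never completed: GNASA either stops at a stationary point or remains in phase two forever.*

*Proof.* Suppose that all $N+2$ rounds are completed. For consecutive rounds of the epoch, Lemma 4.3 shows that the path from $\hat x_j$ to $\bar x_{j+1}$ has length at most $Kr(\hat x_j)$. In particular,
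$$
\|\bar x_{j+1}-\hat x_j\|\le Kr(\hat x_j). \tag{4.2}
$$
By Lemma 3.1, the path from $\bar x_i$ to $\bar x_{i+1}$ has length at most $(2K^6+K^8)r(\bar x_i)$. The residuals $r(\bar x_i)$ at least halve from one round to the next. Hence every later iterate $x$ of the epoch satisfies
$$
\|z(x)-z(\bar x_i)\|\le8K^8r(\bar x_i)=8K^{-8}\tau_i\le\tau_i/\chi.
$$
Thus all iterates of the epoch from $\bar x_j$ onward are admissible for round $j$.

Fix a round $j$ other than the last. Write $G=G_j$, $\ell=\ell_j$, $\rho=\|G(\hat x_j)\|$ and $h=\bar x_{j+1}-\hat x_j$. Lemma 4.2(ii) and (4.2) give
$$
0<r(\hat x_j)\le K\rho,\qquad \|h\|\le K^2\rho. \tag{4.3}
$$
By Lemma 4.2(i), $G$ is $K$-Lipschitz. Its Taylor remainder for a displacement $v$ between iterates is at most $K\|v\|^2/\ell$. We claim that
$$
\|G(\bar x_{j+1})\|\ge\rho/2. \tag{4.4}
$$
Phase two can end in two ways.

**Case 1.** *The loop test fails, so that $\rho>K^3r(\hat x_j)$.* By (4.2),
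$$\|G(\bar x_{j+1})\|\ge\rho-K^2r(\hat x_j)\ge\rho/2.$$

**Case 2.** *We have $\hat x_j=x+s$ for an unsuccessful step $s$.* Put $\gamma=\|G(x)\|\le K^3r(x)$. The failure of the step and (4.3) give
$$
\rho\ge r(\hat x_j)/K>K^{14}r(x)^2/\ell\ge K^8\gamma^2/\ell. \tag{4.5}
$$
Let $W$ be the orthogonal projector onto the orthogonal complement of the range of $G'(x)_K$. By (2.4),
$$
G(x)+G'(x)s=WG(x),\qquad \|WG'(x)\|\le K^{-3},\qquad \|s\|\le K^3\gamma.
$$
The Taylor estimate and (4.5) yield $\|G(\hat x_j)-WG(x)\|\le K^7\gamma^2/\ell\le\rho/K$. Consequently,
$$
\gamma\ge\|WG(x)\|\ge(1-1/K)\rho.
$$
By (4.3), it follows that $\|h\|\le K^3\gamma$. The Taylor remainder at $x$ for the displacement $s+h$ is therefore at most $4K^7\gamma^2/\ell\le4\rho/K$. Applying $W$ to this expansion gives
$$
\|G(\bar x_{j+1})\|\ge\|WG(x)\|-K^{-3}\|h\|-4\rho/K\ge(1-6/K)\rho\ge\rho/2.
$$
This proves (4.4).

If $\nu_{j+1}=\nu_j$, then Lemma 4.2(iii), (3.1) and (4.3) imply
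$$
\|G(\bar x_{j+1})\|\le K\tau_{j+1}\le K^{-2}\eta_{j+1}\le K^{-2}r(\hat x_j)\le\rho/K.
$$
This contradicts (4.4). Hence $\nu_j$ decreases strictly $N+1$ times, which is impossible in $\{0,\dots,N\}$. ∎

The first consequence is the asymptotic result of [13, Section 4], with weaker regularity hypotheses at the limit and with cones allowed.

**Corollary 4.5.** *Suppose that GNASA generates an infinite sequence with a limit point $x^*$. Assume that $H$ is Lipschitz near $x^*$, and that (1.2) holds on $\Omega$ near $x^*$ with $f^*=f(x^*)$. Then only finitely many GP steps are taken, and the whole sequence converges Q-quadratically to $x^*$.*

*If $p=0$, the hypothesis (1.2) holds whenever there is $\sigma>0$ such that $h^\top H(x^*)h\ge\sigma\|h\|^2$ for all tangent directions $h$ with $g(x^*)^\top h=0$. In particular, it holds under the strong second-order sufficient condition.*

*Proof.* By Theorem 3.2 and Lemma 3.1(iv), it suffices to exclude infinitely many rounds. Suppose there are infinitely many, so that $K_j\to\infty$ and $\eta_j\to0$.

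Since $T(x^*)=x^*$, there is an open ball $V$ about $x^*$ such that $H$ is Lipschitz on $V$ and (1.2) holds on $T(V)$. By Lemma 3.1, phase two of round $i$ has length at most $\eta_i$ and ends with residual at most $\eta_i$.

Let $x_k\in V$ belong to round $j$. By Lemma 4.3, the path from $x_k$, up to and including any first iterate outside $V$, has length at most $26\kappa^{3/2}(r(x_k)+2\eta_j)$. This bound tends to zero. Choosing $k$ large with $x_k$ close to $x^*$, we see that all later iterates stay in $V$. A sufficiently late epoch now contradicts Theorem 4.4.

For the second assertion, the stated condition is the classical sufficient condition for a local minimum. Hence $f(y)\ge f^*$ for $y\in\Omega$ near $x^*$. A polyhedron has finitely many normal cones. So there is $\epsilon_0>0$ such that each such $y$ satisfies either $E(y)\ge\epsilon_0$ or $-g(x^*)\in\mathcal N_\Omega(y)$.

In the first case, (1.2) holds for small $\mu$. In the second, $h=y-x^*$ satisfies $g(x^*)^\top h=0$. Then
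$$
E(y)\|h\|\ge g(y)^\top h\ge\tfrac\sigma2\|h\|^2,\qquad f(y)-f^*\le\tfrac L2\|h\|^2\le2L\sigma^{-2}E(y)^2.\qquad∎
$$

### 4.1. Convergence rate of GNASA

We now count every step from the starting point. This is our main result.

**Theorem 4.6.** *Suppose that $H$ is $M$-Lipschitz. Suppose also that (1.2) holds on the level set $\{y\in\Omega:f(y)\le f(x_0)\}$, with $f^*=\inf_\Omega f$. Let $K^*$ be given by (4.1), and put $R=(N+2)\log_2\log_2K^*$.*

(i) *The entire run of GNASA contains at most $R$ rounds and at most $C(N+2)\kappa\log K^*$ GP steps, where $C$ is an absolute constant.*

(ii) *The method either stops at a minimizer or converges Q-quadratically to one.*

(iii) *Let $0<\epsilon\le r_0/2$ and $\Lambda=\log_2\log_2(r_0/\epsilon)$. The number of Newton steps needed to reach $r(x_k)\le\epsilon$ is at most*
$$
R+\Lambda\quad\text{if }p=0,\qquad R\Lambda\quad\text{in general}.
$$
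*The feasible point $y=T(x_k)$ then satisfies $E(y)\le2L\epsilon$ and $f(y)-f^*\le2L\kappa\epsilon^2$.*

*Proof.* (i) By Theorem 3.2, all points $T(x_k)$ lie in the level set. By Theorem 4.4, the run cannot pass the first epoch with $K\ge K^*$. The successive values of $K$ are $16^{2^i}$, $i\ge0$. Hence there are at most $\log_2\log_2K^*$ epochs, and the sum of $\log K$ over them is at most $4\log K^*$.

By (3.1), phase one of round $j$ must reduce the residual by a factor of at most $K_j^{26}$. By Lemma 4.3, it takes at most $263\kappa\log K_j$ steps. Summation proves (i).

(ii) If the run is infinite, its last phase two is infinite, and Lemma 3.1(iv) applies. In either case the final point is stationary and lies in the level set. It is a minimizer by (1.2).

(iii) If $r(x)>\epsilon$, then $u_j(x)\ge r(x)/r_0>\epsilon/r_0$. Consider a sequence of numbers that starts at or below $1/16$, with each term at most the square of its predecessor. At most $\Lambda$ of its terms exceed $\epsilon/r_0$. By Lemma 3.1(i), the values of $u_j$ at the starting points of the Newton steps of round $j$ form such a sequence. This gives the bound $R\Lambda$.

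Now let $p=0$, and let $x\to x^+$ be a successful step in round $j$. The next successful step starts either at $x^+$ in the same round, or at $\bar x_i$ for some $i>j$. In the latter case,
$$
u_i(\bar x_i)\le\eta_i/r_0\le r(x^+)/r_0\le u_j(x^+)\le u_j(x)^2.
$$
Thus the successful steps of *all* rounds form a single sequence of the above kind. At most $\Lambda$ of them start from a residual above $\epsilon$. Each round has at most one unsuccessful step, which gives the bound $R+\Lambda$. The last assertion follows from (2.2) and (1.2). ∎

### 4.2. Convergence rate of a cutting-plane variant

For convex $f$, the factor $\kappa$ can be traded for a polynomial in the dimension. We replace phase one by the central-cut ellipsoid method. Each of its cuts multiplies the volume of the ellipsoid by less than $e^{-1/(2d)}$ [12, Chapter 3].

Let $x$ be the current iterate, $D=Kr(x)$ and $t=K^{-19}\eta$. Start from the ball of radius $D$ about $x$. At a center $v$, proceed as follows:

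- If $\|v-x\|>D$, cut with normal $v-x$.
- Otherwise, if $r(v)>t$, cut with normal $v-T(v)$.
- Otherwise, accept $v$ as the next iterate and end phase one.

Rejected centers do not count as iterates. If $\lceil2d^2\log(2D/t)\rceil$ cuts are made, abandon the epoch and go to step C.

**Theorem 4.7.** *Assume the hypotheses of Theorem 4.6, and let $f$ be convex. The variant performs at most $R$ rounds and at most $C(N+2)d^2\log K^*$ cuts in its entire run, with $C$ an absolute constant. Parts (ii) and (iii) of Theorem 4.6 remain true.*

*Proof.* An abandoned round produces no iterate, so Lemma 3.1 is unchanged. In particular, $D\le K^8\eta$, and each round makes $O(d^2\log K)$ cuts.

For an accepted center $v$, convexity, (1.4) and (2.2) give
$$
f(T(v))-f(T(x))\le4LtD\le4LK^{-11}\eta^2.
$$
These increases sum to less than $0.01\,Lr_0^2$. As in (3.2), all points $T(x_k)$ therefore stay in the level set.

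Suppose that $K\ge K^*$. By Lemma 4.3, the GP sequence starting from $x$ converges to a minimizer $x^*$ with $\|x^*-x\|\le25\kappa^{3/2}r(x)\le D/2$. For every $v\in\mathbb E$, the proximal gradient inequality [1, Lemma 2.3] states that
$$
0\ge f(x^*)-f(T(v))\ge\tfrac L2r(v)^2+L\langle v-T(v),x^*-v\rangle.
$$
Hence every cut retains the ball of radius $t/2$ about $x^*$, which lies in the initial ball. By comparison of volumes, the epoch cannot be abandoned.

Apart from its residual target, the proof of Theorem 4.4 uses only the bound (4.2) on phase one. That bound now holds by construction. The epoch therefore cannot be completed either, and the counting in Theorem 4.6 applies. ∎

## 5. Examples

### 5.1. Quadratic programs

For quadratic objectives, the dependence on $\epsilon$ disappears.

**Corollary 5.1.** *Let $p=0$, and let $f$ be a possibly nonconvex quadratic satisfying the hypotheses of Theorem 4.6. In exact arithmetic, GNASA stops at a minimizer after $O\big((m+1)\kappa\log((m+2)\kappa\chi)\big)$ steps. For bound constraints this is $O(n\kappa\log(2n\kappa))$.*

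*Proof.* Here $M=0$, and $G$ is affine. A second Newton step in the same round is therefore zero, and hence unsuccessful. Each phase two has at most two steps. Theorem 4.6(i) completes the proof. ∎

### 5.2. Conic problems

Every $\mu$-strongly convex $f$ satisfies (1.2), by (1.4). If its Hessian is Lipschitz, Theorem 4.6 gives a doubly logarithmic bound for minimizing it over the semidefinite cone. The bound holds whatever the spectra of the solution and its multiplier are.

As a second example, let $\Omega=\mathcal C$ and $f(x)=\frac12\|Bx-c\|^2$. Suppose that $X^*=\{x\in\mathcal C:Bx=c\}$ is nonempty, and that $\operatorname{dist}(y,X^*)\le\xi\|By-c\|$ on the level set. With $y^*$ the point of $X^*$ nearest to $y$,
$$
2f(y)=\langle g(y),y-y^*\rangle\le\xi E(y)\sqrt{2f(y)}.
$$
Thus (1.2) holds with $\mu=\xi^{-2}$. Taking $L=\|B\|^2$ gives $\log K^*=O(\log(2+p+\xi\|B\|))$. Theorem 4.7 then solves the feasibility problem to accuracy $\epsilon$ in a number of steps polynomial in $d$, $\log(2+\xi\|B\|)$ and $\log\log(r_0/\epsilon)$.

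## 6. Conclusions

Under the PL inequality, finite termination of the first phase and quadratic convergence hold with an explicit bound on the total number of steps. The bound is independent of the margins of the solution, and it extends to second-order and semidefinite cones. The results are theoretical: the powers of $K$ were chosen to keep the proofs short, and we have not tested the method numerically. We do not know whether the product $R\Lambda$ in the conic case can be replaced by a sum.

## Appendix

### Proof of Lemma 2.1

Differentiability on both kinds of block is proved in [21]. Consider a matrix block, written in an eigenbasis of $w$. The Daleckii–Krein formulas [3, Section V.3], [15, Section 6.6] state that the first and second derivatives of $t\mapsto\vartheta(w+th)$ at zero have entries
$$
\vartheta[\sigma_i,\sigma_j]\,h_{ij}\qquad\text{and}\qquad 2\sum_k\vartheta[\sigma_i,\sigma_k,\sigma_j]\,h_{ik}h_{kj}.
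$$
The divided differences are bounded by $\alpha$ and $\beta/2$, respectively. The two derivatives therefore have Frobenius norms at most $\alpha\|h\|$ and $\beta\|h\|^2$. Integration along a segment gives both claims.

On a second-order block, $w$ and $h$ lie in a subspace $\mathbb R\times Y$ with $\dim Y\le2$. In orthonormal coordinates on $Y$, the map
$$
(t,v_1,v_2)\mapsto\frac1{\sqrt2}\begin{pmatrix}t+v_1&v_2\\v_2&t-v_1\end{pmatrix}
$$
is an isometry that preserves spectral decompositions. The matrix estimates therefore apply. Summing squares over the blocks completes the proof. ∎

## References

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[2] A. Ben-Israel, *A Newton–Raphson method for the solution of systems of equations*, J. Math. Anal. Appl., 15 (1966).

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

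[4] J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017).

[5] R. Cole, C. Hertrich, Y. Tao and L. A. Végh, *A first order method for linear programming parameterized by circuit imbalance*, Proc. IPCO, 2024.

[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986).

[7] A. N. Daryina, A. F. Izmailov and M. V. Solodov, *A class of active-set Newton methods for mixed complementarity problems*, SIAM J. Optim., 15 (2004/05).

[8] C. Ding, F. Feng and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

[9] F. Facchinei, A. Fischer and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998).

[10] N. Goldberg and S. Leyffer, *An active-set method for second-order conic-constrained quadratic programming*, SIAM J. Optim., 25 (2015).

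[11] F. Granot and J. Skorin-Kapov, *Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm*, Math. Program., 46 (1990).

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] W. W. Hager and D. A. Tarzanagh, *A Newton-type active set method for nonlinear optimization with polyhedral constraints*, arXiv:2011.01201, 2020.

[14] W. W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, Sci. China Math., 59 (2016).

[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[16] H. Karimi, J. Nutini and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, Proc. ECML PKDD, 2016.

[17] C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470, 2026.

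[18] J. Nutini, M. Schmidt and W. Hare, *"Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?*, Optim. Lett., 13 (2019).

[19] H. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl., 28 (2006).

[20] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2023.

[21] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., 33 (2008).

[22] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986).

[23] M.-C. Yue, Z. Zhou and A. M.-C. So, *A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo–Tseng error bound property*, Math. Program., 174 (2019).

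[24] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, Math. Comp., 92 (2023).
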